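# A short proof of convergence to equilibrium for a DC algorithm in epitaxial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalfi, Pierre, Alaa and Guedda showed that a linear DC (difference of convex functions) algorithm for the periodic epitaxial growth model without slope selection converges in $H^3$ to a single equilibrium. We give a simpler proof, which does not assume a Łojasiewicz–Simon inequality. One contraction argument eliminates the high Fourier modes and leaves an analytic function of finitely many variables, to which the classical Łojasiewicz inequality applies. The proof covers space dimensions $d\le3$, every positive surface diffusion coefficient and time step, every mean-zero $H^2$ initial value, and every stabilization constant $A\ge1/16$. The original theorem has $d\le2$ and $A\ge1/8$.

**Key words.** Thin film epitaxy, model without slope selection, DC algorithm, convergence to equilibrium, Łojasiewicz inequality, finite-dimensional reduction.

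## 1. Introduction

The epitaxial growth model without slope selection is the equation

$$\frac{\partial h}{\partial t}=-\operatorname{div}\Big(\frac{\nabla h}{1+|\nabla h|^2}\Big)-\delta\Delta^2h. \tag{1}$$

Here $h$ is the height of a film, periodic with cell $\Omega=(0,L)^d$, and $\delta>0$ measures surface diffusion. Equation (1) is the $L^2$ gradient flow of

$$\mathcal J(h)=\frac12\int_\Omega\Big(\delta|\Delta h|^2-\ln(1+|\nabla h|^2)\Big)\,dx. \tag{2}$$

Translates of a critical point are again critical, so the decay of $\mathcal J$ does not by itself single out a limit.

The model goes back to Johnson *et al.* [10], and Li and Liu [14] studied its well-posedness. Grasselli, Mola and Yagi [8] proved convergence to a single equilibrium under no-flux boundary conditions. Chen *et al.* [5] introduced a linear, energy stable time discretization. Khalfi, Pierre, Alaa and Guedda interpreted this scheme as a DC algorithm and showed that its iterates converge in $H^3$ for $d\le2$ and a stabilization constant $A\ge1/8$ [12, Theorem 5].

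The proof in [12] establishes an $H^4$ bound, studies the $\omega$-limit set in $H^3$, and then invokes a Łojasiewicz–Simon inequality adapted from [8]. Such inequalities are usually proved by the method of Simon [17]; see [3, 6, 9] for abstract versions. One checks that the gradient is analytic between suitable Banach spaces and that its linearization at a critical point is Fredholm. The analytic inverse or implicit function theorem then reduces the problem locally to the kernel, where the finite-dimensional inequality of Łojasiewicz [15] applies. Recent work on DC algorithms in Hilbert spaces [13] takes an inequality of this type as a hypothesis.

We give a direct proof of the theorem of [12], valid for $d\le3$, $A\ge1/16$, any time step and any mean-zero initial value in $H^2$. It rests on one observation: the current $p/(1+p\cdot p)$ is bounded and Lipschitz on a whole complex strip around $\mathbb R^d$. As a result, a single application of the contraction principle minimizes $\mathcal J$ over the high Fourier modes, for all values of the low modes at once, and shows that the minimum is analytic in the low modes. We need no linearization at an equilibrium, Fredholm theory, implicit function theorem or analytic maps on Banach spaces. We also need no $H^4$ estimate, and compactness is used only in finite dimension. Apart from textbook analysis, the only result we quote is the Łojasiewicz inequality in $\mathbb R^m$, on which Simon's method also relies.

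The underlying ideas have earlier sources. Global elimination of a subspace on which a functional is strongly convex is the reduction method of Amann [2] and of Castro and Lazer [4]. Foias and Temam [7] expressed high modes analytically in terms of low modes for the stationary Navier–Stokes equations. Proposition 3 below is a global form of the comparison estimates in Simon's method (see [3, Lemma 2.3]), and the final summation is the usual one for descent methods [1, 12, 16]. Our contribution is to combine these ideas into a short and complete argument for this scheme.

Section 2 recalls the algorithm and proves its basic estimates. Section 3 contains the reduction and the convergence theorem. Section 4 treats the fully discrete scheme, and Section 5 concludes.

## 2. Formulation of the algorithm

Throughout, $d\in\{1,2,3\}$, $\delta>0$, $\lambda>0$ and $A\ge1/16$. The letter $C$ denotes positive constants independent of $n$.

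We write $u=\sum_k\hat u_ke^{ik\cdot x}$, with $k\in(2\pi/L)\mathbb Z^d$. Let $\mathcal H^s$ be the space of real mean-zero elements of $H^s_{per}(\Omega)$, with norm given by

$$\|u\|_s^2=|\Omega|\sum_{k\ne0}|k|^{2s}|\hat u_k|^2,$$

and put $\mathcal H=\mathcal H^2$. Thus $\|u\|_1=\|\nabla u\|_{L^2}$ and $\|u\|_2=\|\Delta u\|_{L^2}$. The pairing $\langle\cdot,\cdot\rangle$ extends the $L^2$ inner product.

Set

$$F(p)=\frac12\ln(1+p\cdot p),\qquad f(p)=\nabla F(p)=\frac{p}{1+p\cdot p},$$

where $p\cdot q=\sum_i p_iq_i$, also for complex vectors. Then

$$Df(p)=\frac{I}{1+p\cdot p}-\frac{2pp^{T}}{(1+p\cdot p)^2}. \tag{3}$$

For real $p$ and $s=|p|^2$, the eigenvalues of this matrix are among $1/(1+s)$ and $(1-s)/(1+s)^2$. They lie in $[-1/8,1]$, because $(1+s)^2+8(1-s)=(s-3)^2$. The constant $1/8$ is that of [11].

With $\mathcal J'(h)=\delta\Delta^2h+\operatorname{div}f(\nabla h)$, Taylor's formula therefore gives, for all $h,w\in\mathcal H$,

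$$-\frac12\|w\|_1^2\le\mathcal J(h+w)-\mathcal J(h)-\langle\mathcal J'(h),w\rangle-\frac\delta2\|w\|_2^2\le\frac1{16}\|w\|_1^2. \tag{4}$$

Moreover $f$ is $1$-Lipschitz on $\mathbb R^d$, so $h\mapsto\operatorname{div}f(\nabla h)$ is $1$-Lipschitz from $\mathcal H^1$ to $\mathcal H^{-1}$. In particular, $\mathcal J':\mathcal H\to\mathcal H^{-2}$ is Lipschitz. We call $h$ a critical point if $\mathcal J'(h)=0$.

The Fourier multiplier $M=\lambda^{-1}-A\Delta+\delta\Delta^2$ is an isomorphism from $\mathcal H^{s+4}$ onto $\mathcal H^s$ for every $s$. The algorithm of [5, 12] starts from $h_0\in\mathcal H$ and sets

$$Mh_{n+1}=\lambda^{-1}h_n-A\Delta h_n-\operatorname{div}f(\nabla h_n), \tag{5}$$

or equivalently

$$M(h_{n+1}-h_n)=-\mathcal J'(h_n). \tag{6}$$

The DC interpretation uses the convexity of $\frac A2|p|^2+F(p)$, which holds for $A\ge1/8$. We will not need it.

**Proposition 1.** *Let $a_n=\|h_{n+1}-h_n\|_2$. We have $h_n\in\mathcal H^3$ for $n\ge1$, and for all $n\ge0$,*

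$$\mathcal J(h_n)-\mathcal J(h_{n+1})\ge\frac\delta2a_n^2,\qquad\|\mathcal J'(h_n)\|_{-2}\le Ca_n,\qquad\|h_{n+2}-h_{n+1}\|_3\le Ca_n. \tag{7}$$

*Moreover $(h_n)$ is bounded in $\mathcal H$, $\mathcal J(h_n)$ decreases to a finite limit $\alpha$, and $a_n\to0$.*

*Proof.* Let $w=h_{n+1}-h_n$. By (6),

$$\langle\mathcal J'(h_n),w\rangle=-\langle Mw,w\rangle\le-A\|w\|_1^2-\delta\|w\|_2^2.$$

Since $A\ge1/16$, the upper bound in (4) gives the first estimate. The second is immediate from (6). The right-hand side of (5) is a Lipschitz function of $h_n$ from $\mathcal H^1$ to $\mathcal H^{-1}$, and $M^{-1}$ maps $\mathcal H^{-1}$ boundedly to $\mathcal H^3$. This gives the $\mathcal H^3$ regularity and the third estimate.

Finally, $F(p)\le|p|$ on $\mathbb R^d$, so $\mathcal J(h)\ge\frac\delta2\|h\|_2^2-C\|h\|_2$. Together with the first estimate, this proves the remaining claims. $\square$

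## 3. Convergence to equilibrium for the time semidiscrete scheme

Since $d\le3$, the series $\sum_{k\ne0}|k|^{-4}$ converges. We fix $K\ge2\pi/L$ so large that

$$\delta K^2\ge2\qquad\text{and}\qquad\frac1\delta\Big(\sum_{|k|>K}|k|^{-4}\Big)^{1/2}\le\frac18. \tag{8}$$

Write $\mathcal H=X\oplus Y$, where $X$ carries the modes $0<|k|\le K$ and $Y$ the modes $|k|>K$. Let $P$ be the orthogonal projection onto $X$. The space $X$ is finite-dimensional, and we give it the Euclidean norm $\|\cdot\|_2$.

For $w\in Y$ we have $\|w\|_1^2\le\frac\delta2\|w\|_2^2$. By (4), the energy is therefore strongly convex along $Y$:

$$\mathcal J(h+w)\ge\mathcal J(h)+\langle\mathcal J'(h),w\rangle+\frac\delta4\|w\|_2^2\qquad(h\in\mathcal H,\ w\in Y). \tag{9}$$

The next lemma is the main step.

**Lemma 2.** *There is a map $\psi:X\to\mathcal H$ with $\psi(u)\in u+Y$ such that*

$$\langle\mathcal J'(\psi(u)),w\rangle=0\qquad(u\in X,\ w\in Y), \tag{10}$$

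*and such that the reduced energy $j(u)=\mathcal J(\psi(u))$ is real analytic on $X$.*

*Proof.* On the convex strip $\Sigma=\{p\in\mathbb C^d:|\operatorname{Im}p|<1/2\}$ we have

$$\operatorname{Re}(1+p\cdot p)=1+|p|^2-2|\operatorname{Im}p|^2\ge\tfrac12(1+|p|^2).$$

Hence $F$ (with the principal logarithm) and $f$ are holomorphic on $\Sigma$. There they satisfy $|f|\le1$ and, by (3), $\|Df\|\le4$.

For a continuous periodic field $g$ with values in $\mathbb C^d$, let

$$Sg=\sum_{|k|>K}\frac{k\cdot\hat g_k}{\delta|k|^4}\,k\,e^{ik\cdot x}.$$

By the Cauchy–Schwarz inequality, Parseval's identity and (8), we have $\sup|Sg|\le\frac18\sup|g|$. The same estimate on the tails shows that the series converges uniformly in $x$ and in $g$, as long as $\sup|g|\le1$. Pairing $k$ with $-k$ shows that $Sg$ is real when $g$ is real.

Let $U=\{u\in X+iX:\sup|\nabla\operatorname{Im}u|<1/4\}$, an open neighbourhood of $X$ in its complexification. Let $\mathcal B$ be the set of continuous maps $v:U\times\mathbb R^d\to\mathbb C^d$ with $|v|\le1/4$ that are holomorphic in $u$, periodic in $x$, and real for $u\in X$. Uniform limits of holomorphic functions are holomorphic, so $\mathcal B$ is complete for the uniform distance.

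If $v\in\mathcal B$, then $\nabla u+v$ takes its values in $\Sigma$. Thus $f(\nabla u+v)$ is continuous and bounded by $1$, and its Fourier coefficients in $x$ are holomorphic in $u$. It follows that

$$v\longmapsto Sf(\nabla u+v)$$

maps $\mathcal B$ into itself, with Lipschitz constant at most $\frac18\cdot4=\frac12$. From now on, $v$ is its fixed point.

For $u\in X$, put $g=f(\nabla u+v(u,\cdot))$ and

$$y=-\sum_{|k|>K}\frac{ik\cdot\hat g_k}{\delta|k|^4}\,e^{ik\cdot x}.$$

Since $g$ is real and square integrable, $y\in Y$. We have $\nabla y=Sg=v(u,\cdot)$, and $\delta\Delta^2y+\operatorname{div}g$ has no mode with $|k|>K$. Hence $\psi(u)=u+y$ satisfies (10). Taking $w=y$ in (10) gives $\delta\|y\|_2^2=\int_\Omega g\cdot v\,dx$, so that

$$j(u)=\int_\Omega\Big(\frac\delta2(\Delta u)^2+\frac12f(\nabla u+v)\cdot v-F(\nabla u+v)\Big)\,dx.$$

The integrand is continuous on $U\times\overline\Omega$ and holomorphic in $u$. This formula therefore extends $j$ holomorphically to $U$. $\square$

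We now compare $\mathcal J$ with $j$.

**Proposition 3.** *There is a constant $C$ such that, for all $h\in\mathcal H$,*

$$0\le\mathcal J(h)-j(Ph)\le C\|\mathcal J'(h)\|_{-2}^2,\qquad\|\nabla j(Ph)\|_2\le C\|\mathcal J'(h)\|_{-2}. \tag{11}$$

*Proof.* Let $u=Ph$ and $w=h-\psi(u)\in Y$. Apply (9) at $\psi(u)$ with increment $w$, using (10), and then at $h$ with increment $-w$. This gives

$$\frac\delta4\|w\|_2^2\le\mathcal J(h)-j(u)\le\|\mathcal J'(h)\|_{-2}\|w\|_2.$$

Hence $\|w\|_2\le\frac4\delta\|\mathcal J'(h)\|_{-2}$, and the first part of (11) follows.

By that part, the differentiable function $z\mapsto\mathcal J(\psi(u)+z)-j(u+z)$ is nonnegative on $X$. It vanishes at $z=0$, so $j'(u)z=\langle\mathcal J'(\psi(u)),z\rangle$ for all $z\in X$. Since $\mathcal J'$ is Lipschitz,

$$\|\nabla j(u)\|_2\le\|\mathcal J'(\psi(u))\|_{-2}\le\|\mathcal J'(h)\|_{-2}+C\|w\|_2\le C\|\mathcal J'(h)\|_{-2}.\qquad\square$$

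We quote the classical inequality of Łojasiewicz [15]; see also [6, Theorem 2.2].

**Lemma 4.** *Let $\varphi$ be a real analytic function on a finite-dimensional Euclidean space, and let $\nabla\varphi(u^*)=0$. There exist $\theta\in(0,1/2]$, $C>0$ and an open neighbourhood of $u^*$ on which*

$$|\varphi(u)-\varphi(u^*)|^{1-\theta}\le C|\nabla\varphi(u)|.$$

The convergence theorem now follows.

**Theorem 5.** *Let $d\le3$, $\delta>0$, $\lambda>0$, $A\ge1/16$ and $h_0\in\mathcal H$. The sequence defined by (5) satisfies $\sum_{n\ge1}\|h_{n+1}-h_n\|_3<\infty$, and it converges in $H^3_{per}(\Omega)$ to a critical point of $\mathcal J$.*

*Proof.* Let $u_n=Ph_n$ and $e_n=\mathcal J(h_n)-\alpha\ge0$. By (7) and (11),

$$0\le\mathcal J(h_n)-j(u_n)\le Ca_n^2,\qquad\|\nabla j(u_n)\|_2\le Ca_n. \tag{12}$$

The sequence $(u_n)$ is bounded in the finite-dimensional space $X$, and $a_n\to0$. Its cluster points therefore form a compact set on which $j=\alpha$ and $\nabla j=0$. Finitely many of the neighbourhoods given by Lemma 4 cover this set. For large $n$, their union contains $u_n$, and $|j(u_n)-\alpha|\le1$. If $\theta$ is the smallest of their exponents, we obtain $|j(u_n)-\alpha|^{1-\theta}\le Ca_n$. Using (12) again, we find $n_0$ and $C_0$ such that

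$$e_n^{1-\theta}\le|j(u_n)-\alpha|^{1-\theta}+Ca_n^{2(1-\theta)}\le C_0a_n\qquad(n\ge n_0),$$

because $2(1-\theta)\ge1$ and $(a_n)$ is bounded.

Let $n\ge n_0$. If $a_n>0$, then $e_n>0$ by (7). The concavity of $t\mapsto t^\theta$ and (7) then give

$$e_n^\theta-e_{n+1}^\theta\ge\theta\,\frac{e_n-e_{n+1}}{e_n^{1-\theta}}\ge\frac{\theta\delta}{2C_0}\,a_n.$$

The inequality between the two ends also holds when $a_n=0$. Summing over $n$ shows that $\sum a_n<\infty$.

By the last estimate in (7), $\sum_{n\ge1}\|h_{n+1}-h_n\|_3<\infty$. Hence $(h_n)$ has a limit $h$ in $\mathcal H^3$, and $\mathcal J'(h)=\lim\mathcal J'(h_n)=0$ in $\mathcal H^{-2}$. $\square$

**Remark 6.** The inequality stated in [12, Lemma 4] is $|\mathcal J(h)-\mathcal J(h^*)|^{1-\theta}\le\|\mathcal J'(h)\|_{(H^3_{per})'}$ for $h$ near a critical point $h^*$ in $H^3$. The dual norm there needs to be corrected. Take $h^*=0$ and $h=\varepsilon\kappa^{-3}\sin(\kappa x_1)$, with $\varepsilon$ small and fixed and $\kappa\in(2\pi/L)\mathbb N$ large. Then $\|h\|_3\le C\varepsilon$, and (4) gives $\mathcal J(h)\ge c\,\varepsilon^2\kappa^{-2}$ with $c>0$. On the other hand, $\|\mathcal J'(h)\|_{-3}\le C\|h\|_1\le C\varepsilon\kappa^{-2}$. Letting $\kappa\to\infty$ rules out every $\theta>0$.

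With $C\|\mathcal J'(h)\|_{-2}$ on the right-hand side, the inequality follows from Proposition 3 and Lemma 4. The argument of [12] goes through with this version.

## 4. Convergence to equilibrium for the fully discrete scheme

Let $\nabla_N$ and $\Delta_N$ be the Fourier collocation operators on a uniform periodic grid with $N$ points in each direction, as in [5, 12]. For even $N$ we take the real part of the first derivatives, so that they map real grid functions to real grid functions. Let $\langle\cdot,\cdot\rangle_N$ and $|\cdot|_N$ denote the discrete $L^2$ inner product and norm.

The discrete divergence is minus the adjoint of $\nabla_N$, and both $\nabla_N$ and $\Delta_N$ vanish on constants. On the space $X_N$ of real mean-zero grid functions, $\Delta_N$ is symmetric and negative definite, and $|\nabla_Nw|_N^2\le-\langle\Delta_Nw,w\rangle_N$. The discrete energy and scheme are

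$$\mathcal J_N(h)=\frac\delta2|\Delta_Nh|_N^2-\langle F(\nabla_Nh),1\rangle_N,$$

$$(\lambda^{-1}-A\Delta_N+\delta\Delta_N^2)(h^{n+1}-h^n)=-\mathcal J_N'(h^n). \tag{13}$$

The corresponding result of [12, Section 4] is obtained without any reduction.

**Corollary 7.** *Let $\delta>0$, $\lambda>0$, $A\ge1/16$ and $h^0\in X_N$. The sequence defined by (13) converges to a critical point of $\mathcal J_N$.*

*Proof.* The iterates stay in $X_N$. Inequality (4) holds for $\mathcal J_N$, with $|\nabla_Nw|_N$ and $|\Delta_Nw|_N$ in place of $\|w\|_1$ and $\|w\|_2$. The proof of Proposition 1 then gives the first two estimates in (7), with $a_n=|\Delta_N(h^{n+1}-h^n)|_N$, and the boundedness of $(h^n)$.

The function $\mathcal J_N$ is real analytic on $X_N$. So (12) holds with $X=X_N$, $j=\mathcal J_N$ and $u_n=h^n$, and the proof of Theorem 5 gives $\sum a_n<\infty$. Thus $(h^n)$ converges, and its limit is critical by (13). $\square$

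## 5. Summary and conclusion

For $d\le3$ and $A\ge1/16$, the iterates of the linear scheme converge in $H^3$ to a single equilibrium, whatever the time step. Two properties of the nonlinearity drive the proof. The bound on its real derivative gives the descent estimate and the convexity in the high modes. Its bounds on a complex strip make the reduced energy analytic. Once the high modes are eliminated, the semidiscrete and fully discrete schemes are handled by the same finite-dimensional argument.
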